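# A short proof of strong convergence of an inertial extragradient algorithm for bilevel pseudomonotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Li and Qin proved that their inertial projection and contraction algorithm converges in norm to the solution of a bilevel variational inequality in a real Hilbert space. In their theorem the lower-level problem is solvable, its mapping is Lipschitz continuous, pseudomonotone and sequentially weakly continuous, and the upper-level mapping is Lipschitz continuous and strongly monotone. This note gives a short, self-contained proof under the same conditions on the control sequences. A single inequality replaces the separate boundedness argument, the recursions for squared distances and the auxiliary lemma on real sequences. Weak cluster points are identified with one fixed feasible test point. The proof needs pseudomonotonicity only on the feasible set and allows any positive steepest descent parameter.

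**Keywords** Bilevel variational inequality problem · Projection and contraction method · Hybrid steepest descent method · Pseudomonotone mapping · Strong convergence

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15

## 1 Introduction

Variational inequalities give a common form to optimality and equilibrium conditions. Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. For a mapping $A:\mathcal H\to\mathcal H$, the variational inequality problem is to

$$\text{find } z\in C \text{ such that } \langle Az,x-z\rangle\ge0\quad\forall x\in C.\tag{VIP}$$

Its solutions form a set $\mathrm{VI}(C,A)$. A second mapping $F:\mathcal H\to\mathcal H$ selects among them through the bilevel problem

$$\text{find } p\in \mathrm{VI}(C,A) \text{ such that } \langle Fp,z-p\rangle\ge0\quad\forall z\in \mathrm{VI}(C,A).\tag{BVIP}$$

Korpelevich's extragradient method [1] for (VIP) projects onto $C$ twice per iteration, whereas He's projection and contraction method [2] projects once. Tan, Li and Qin [3] combined the latter with Yamada's hybrid steepest descent step [4], an inertial term, and the step size rule of Liu and Yang [5]. Their main result [3, Theorem 3.1] is the norm convergence of this scheme to the solution of (BVIP).

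Their proof follows a standard pattern. The iterates are shown to be bounded, two recursions for $\|x_n-p\|^2$ are derived, and the lemma of Saejung and Yotkaew [6] on real sequences is applied. Weak cluster points are handled by a lemma quoted from [7]. The usual proof of such a lemma (see [8, 9]) moves a test point by vanishing multiples of vectors of the form $Ay_n/\|Ay_n\|^2$. This requires control of the denominators, and the moved points may leave $C$.

Another route goes through general convergence theorems for sequences of strongly quasi-nonexpansive mappings [10–12]. Those theorems assume a descent property and a cluster point property. Both must still be proved for the algorithm, and the inertial term must be accounted for.

The proof below uses neither a lemma on real sequences nor a general convergence theorem. It rests on two observations.

1. Consider the iterations that end outside a fixed ball around $p$ and fail to reduce the distance to $p$ by a prescribed amount. At these iterations one inequality, (3.9) below, bounds the iterates, makes the residuals vanish, and yields a contradiction if there are infinitely many such iterations. Boundedness of the whole sequence is never needed.
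2. A weak cluster point that does not solve (VIP) is ruled out by one fixed point on a segment in $C$, with no perturbation of test points.

Several ingredients come from earlier work. Examining the indices where the distance fails to decrease is Maingé's idea [13]. It also underlies [6], and a related device appears in [14, Lemma 3.1]. The alternative "close to the solution, or closer by a multiple of the step size" is classical for subgradient methods [15]. Testing along a segment goes back to Minty [16]. The estimates in (2.2) and Lemma 3.1 are standard [2–5] and are reproved here. The contribution of this note is the short form of the arguments for Lemma 3.2 and Theorem 3.1.

Section 2 fixes notation and shows that (BVIP) has a unique solution. Section 3 states the algorithm and proves its convergence, and Section 4 concludes. The iteration is unchanged, so we refer to [3] for numerical experiments.

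## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $\to$ for norm convergence. A mapping $T:\mathcal H\to\mathcal H$ is

- *$L$-Lipschitz continuous* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in\mathcal H$;
- *$\psi$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\psi\|x-y\|^2$ for all $x,y\in\mathcal H$;
- *pseudomonotone on $C$* if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$ for all $x,y\in C$;
- *sequentially weakly continuous on $C$* if $y_n\in C$ and $y_n\rightharpoonup z$ imply $Ty_n\rightharpoonup Tz$.

Only the Banach contraction principle and the following textbook facts [17] are used without proof. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $y\in K$,

$$y=P_Kv\iff\langle v-y,x-y\rangle\le0\quad\forall x\in K.\tag{2.1}$$

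Let $F$ be $L_F$-Lipschitz continuous and $\psi$-strongly monotone, with $0<\psi\le L_F$. For $0<s\le\psi/L_F^2$ we have $1-2s\psi+s^2L_F^2\le1-s\psi\le(1-s\psi/2)^2$. Expanding the square therefore gives

$$\|(I-sF)x-(I-sF)y\|\le\Big(1-\frac{s\psi}{2}\Big)\|x-y\|\quad\forall x,y\in\mathcal H.\tag{2.2}$$

The next fact is well known and is included for completeness.

**Lemma 2.1** *Let $F$ be as above, let $A$ be continuous and pseudomonotone on $C$, and let $S:=\mathrm{VI}(C,A)$ be nonempty. Then (BVIP) has exactly one solution.*

*Proof* We have $S=\{z\in C:\langle Ax,x-z\rangle\ge0\ \ \forall x\in C\}$. The inclusion $\subset$ is pseudomonotonicity. For $\supset$, replace $x$ by $z+t(x-z)$, divide by $t$ and let $t\downarrow0$. Hence $S$ is closed and convex. By (2.1), the solutions of (BVIP) are the fixed points of $P_S(I-sF)$ with $s=\psi/L_F^2$, and this mapping is a contraction by (2.2). $\square$

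## 3 Main results

We work under the following conditions.

- **(C1)** $C$ is nonempty, closed and convex.
- **(C2)** $\mathrm{VI}(C,A)\ne\emptyset$.
- **(C3)** $A$ is $L_A$-Lipschitz continuous on $\mathcal H$, and is pseudomonotone and sequentially weakly continuous on $C$.
- **(C4)** $F$ is $L_F$-Lipschitz continuous and $\psi$-strongly monotone on $\mathcal H$, with $0<\psi\le L_F$.
- **(C5)** The sequences $\xi_n\ge0$, $\epsilon_n\ge0$ and $\sigma_n\in(0,1)$ satisfy $\sum_n\xi_n<\infty$, $\sum_n\sigma_n=\infty$, $\sigma_n\to0$ and $\epsilon_n/\sigma_n\to0$.

From now on, $p$ is the solution of (BVIP) given by Lemma 2.1.

---

**Algorithm 3.1** (Tan, Li and Qin [3])

**Initialization.** Choose $\theta,\chi_1,\gamma>0$, $\mu\in(0,1)$, $\phi\in(0,2)$ and $x_0,x_1\in\mathcal H$. For $n\ge1$ perform the following steps.

**Step 1.** Set $u_n=x_n+\theta_n(x_n-x_{n-1})$, where

$$\theta_n=\begin{cases}\min\{\epsilon_n/\|x_n-x_{n-1}\|,\ \theta\},&x_n\ne x_{n-1},\\ \theta,&x_n=x_{n-1}.\end{cases}\tag{3.1}$$

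**Step 2.** Set $y_n=P_C(u_n-\chi_nAu_n)$ and $r_n=u_n-y_n$.

**Step 3.** Set $z_n=u_n-\phi\delta_nd_n$, where

$$d_n=r_n-\chi_n(Au_n-Ay_n),\qquad\delta_n=\begin{cases}\langle r_n,d_n\rangle/\|d_n\|^2,&d_n\ne0,\\0,&d_n=0.\end{cases}\tag{3.2}$$

**Step 4.** Set $x_{n+1}=z_n-\gamma\sigma_nFz_n$ and

$$\chi_{n+1}=\begin{cases}\min\{\mu\|r_n\|/\|Au_n-Ay_n\|,\ \chi_n+\xi_n\},&Au_n\ne Ay_n,\\ \chi_n+\xi_n,&Au_n=Ay_n.\end{cases}\tag{3.3}$$

---

In [3] it is assumed in addition that $A$ is pseudomonotone on all of $\mathcal H$ and that $\gamma<2\psi/L_F^2$. Theorem 3.1 below therefore contains [3, Theorem 3.1].

**Remark 3.1** Step 1 enters the proof only through the bound

$$\|u_n-x_n\|\le\epsilon_n.\tag{3.4}$$

Since $u_n-\chi_nAu_n-y_n=d_n-\chi_nAy_n$, Step 2 and (2.1) give

$$\chi_n\langle Ay_n,y_n-x\rangle\le\langle d_n,y_n-x\rangle\quad\forall x\in C.\tag{3.5}$$

**Lemma 3.1** *Under (C1)–(C5), the sequence $\{\chi_n\}$ has a positive limit, and there is $\kappa>0$ such that, for all large $n$,*

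$$\|d_n\|\le2\|r_n\|,\qquad\|z_n-u_n\|\le2\|r_n\|,\tag{3.6}$$

$$\|z_n-p\|^2\le\|u_n-p\|^2-\kappa\|r_n\|^2.\tag{3.7}$$

*Proof* By (3.3), $\chi_n\ge\min\{\chi_1,\mu/L_A\}$ and the sequence $\chi_n+\sum_{k\ge n}\xi_k$ is nonincreasing. So $\{\chi_n\}$ has a positive limit. Fix $\nu\in(\mu,1)$. For all large $n$, (3.3) gives

$$\|d_n-r_n\|=\chi_n\|Au_n-Ay_n\|\le\frac{\mu\chi_n}{\chi_{n+1}}\|r_n\|\le\nu\|r_n\|.$$

Hence $\|d_n\|\le2\|r_n\|$ and $\langle r_n,d_n\rangle\ge(1-\nu)\|r_n\|^2$. If $r_n=0$, then $z_n=u_n$ and there is nothing more to prove. Otherwise $d_n\ne0$, $\delta_n>0$ and $\|z_n-u_n\|=\phi\langle r_n,d_n\rangle/\|d_n\|\le2\|r_n\|$.

Since $\langle Ap,y_n-p\rangle\ge0$, pseudomonotonicity and (3.5) yield $\langle d_n,y_n-p\rangle\ge0$. Equivalently, $\langle d_n,u_n-p\rangle\ge\langle d_n,r_n\rangle$. Expanding $\|u_n-p-\phi\delta_nd_n\|^2$, we obtain

$$\|z_n-p\|^2\le\|u_n-p\|^2-\phi(2-\phi)\frac{\langle r_n,d_n\rangle^2}{\|d_n\|^2}.$$

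This gives (3.7) with $\kappa=\phi(2-\phi)(1-\nu)^2/4$. $\square$

**Lemma 3.2** *Under (C1)–(C5), if $r_n\to0$ and $y_n\rightharpoonup z$ along a subsequence, then $z\in\mathrm{VI}(C,A)$.*

*Proof* All limits are taken along the subsequence. We have $z\in C$. Suppose that $\langle Az,z-x\rangle>0$ for some $x\in C$. By continuity, there is $t\in(0,1)$ such that $w=z+t(x-z)\in C$ satisfies $\langle Aw,z-x\rangle>0$. Then

$$\langle Aw,y_n-w\rangle\to t\langle Aw,z-x\rangle>0,$$

so pseudomonotonicity gives $\langle Ay_n,y_n-w\rangle\ge0$ for large $n$. For these $n$, since $Ay_n\rightharpoonup Az$,

$$\langle Ay_n,y_n-x\rangle\ge\langle Ay_n,w-x\rangle\to(1-t)\langle Az,z-x\rangle>0.$$

This contradicts (3.5), because $\{\chi_n\}$ has a positive limit, $\{y_n\}$ is bounded, and $d_n\to0$ by (3.6). $\square$

**Theorem 3.1** *Under (C1)–(C5), the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm to the unique solution $p$ of (BVIP).*

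*Proof* Put $a_n=\|x_n-p\|$, $b_n=\|z_n-p\|$ and $\eta=\gamma\psi/2$. Fix $\tau>0$.

**Claim.** For all large $n$,

$$a_{n+1}\le\max\{2\tau,\ a_n-\eta\tau\sigma_n\}.\tag{3.8}$$

The claim implies the theorem. If (3.8) holds for $n\ge N$, induction gives $a_{n+1}\le\max\{2\tau,\ a_N-\eta\tau\sum_{k=N}^n\sigma_k\}$. Since $\sum_k\sigma_k=\infty$, we get $a_n\le2\tau$ for all large $n$, and $\tau$ is arbitrary.

Suppose that (3.8) fails on an infinite set $J$ of indices. From here on, $n\in J$ is so large that (3.6) and (3.7) hold and $\gamma\sigma_n\le\psi/L_F^2$. All bounds and limits are taken along $J$.

As $a_{n+1}>2\tau$, the unit vector $e_n=(x_{n+1}-p)/a_{n+1}$ is defined. Take the inner product of the identity

$$x_{n+1}-p=(I-\gamma\sigma_nF)z_n-(I-\gamma\sigma_nF)p-\gamma\sigma_nFp$$

with $e_n$. By (2.2),

$$a_{n+1}\le(1-\eta\sigma_n)b_n-\gamma\sigma_n\langle Fp,e_n\rangle.$$

On the other hand, the failure of (3.8) and the bound (3.4) give $a_{n+1}>\|u_n-p\|-\epsilon_n-\eta\tau\sigma_n$. Combining the two estimates and dividing by $\sigma_n$, we arrive at

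$$\frac{\|u_n-p\|-b_n}{\sigma_n}+\eta b_n\ \le\ \eta\tau+\frac{\epsilon_n}{\sigma_n}-\gamma\langle Fp,e_n\rangle.\tag{3.9}$$

The right side of (3.9) is bounded, and both terms on the left are nonnegative by (3.7). Hence $\{b_n\}$ is bounded and, since $\sigma_n\to0$, we have $\|u_n-p\|-b_n\to0$. Thus $\|u_n-p\|^2-b_n^2\to0$, and (3.7) gives $r_n\to0$. The sequences $\{z_n\}$ and $\{Fz_n\}$ are bounded, so (3.6) and Step 4 give

$$\|z_n-y_n\|\le3\|r_n\|\to0,\qquad\|x_{n+1}-z_n\|=\gamma\sigma_n\|Fz_n\|\to0.\tag{3.10}$$

Passing to an infinite subset of $J$, we may assume that $z_n\rightharpoonup z$. By (3.10), also $y_n\rightharpoonup z$ and $x_{n+1}\rightharpoonup z$. Lemma 3.2 shows that $z\in\mathrm{VI}(C,A)$, and therefore

$$\langle Fp,x_{n+1}-p\rangle\to\langle Fp,z-p\rangle\ge0.$$

Since $a_{n+1}>2\tau$, it follows that $\liminf\langle Fp,e_n\rangle\ge0$. Now (3.9) yields $\limsup b_n\le\tau$, and (3.10) yields $\limsup a_{n+1}\le\tau$. This contradicts $a_{n+1}>2\tau$ and proves the claim. $\square$

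The viscosity form of the algorithm is a special case.

**Corollary 3.1** *Assume (C1)–(C3) and (C5), and let $f:\mathcal H\to\mathcal H$ be $\rho$-Lipschitz continuous with $\rho\in[0,1)$. In Algorithm 3.1, replace the update of $x_{n+1}$ by*

$$x_{n+1}=(1-\sigma_n)z_n+\sigma_nf(z_n).$$

*Then $\{x_n\}$ converges in norm to the unique point $p$ with $p=P_{\mathrm{VI}(C,A)}f(p)$.*

*Proof* The mapping $F=I-f$ satisfies (C4) with $\psi=1-\rho$ and $L_F=1+\rho$. Apply Theorem 3.1 with $\gamma=1$, and use (2.1) to identify $p$. $\square$

**Remark 3.2** We add three comparisons with [3].

- The proof of Theorem 3.1 above replaces Claims 1–4 of [3] together with the lemma from [6], and Lemma 3.2 replaces the lemma from [7]. The other results quoted there concern the step sizes, the contraction $I-sF$ and the solvability of (BVIP). They are proved above in the form needed.
- Corollary 3.1 of [3] assumes $\rho<\sqrt5-2$. That restriction comes from the bound on $\gamma$ and is not needed here.
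- The words "for all large $n$" in Lemma 3.1 cannot be dropped, although [3, Lemma 3.2] is stated without them. Take $\mathcal H=C=\mathbb R$, $A=I$, $\chi_1=2$, $\phi=3/2$ and $x_0=x_1=1$. Then $p=0$, $u_1=1$, $\delta_1=-1$ and $z_1=-2$, so $|z_1-p|>|u_1-p|$. Only finitely many iterations can behave in this way, so the convergence theorem is unaffected.

## 4 Conclusions

We have proved the strong convergence theorem of Tan, Li and Qin in full from textbook facts about Hilbert spaces. The proof consists of the standard projection and contraction estimate, a one-point test for weak cluster points, and inequality (3.9). It retains the Lipschitz and sequential weak continuity assumptions on $A$, and it shows that pseudomonotonicity outside $C$ and the upper bound on $\gamma$ are unnecessary.

## References

1. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkonom. i Mat. Metody **12**, 747–756 (1976)
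2. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
3. Tan, B., Li, S., Qin, X.: An accelerated extragradient algorithm for bilevel pseudomonotone variational inequality problems with application to optimal control problems. RACSAM **115**, Article 174 (2021)
4. Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. North-Holland, Amsterdam (2001)
5. Liu, H., Yang, J.: Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput. Optim. Appl. **77**, 491–508 (2020)
6. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
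7. Thong, D.V., Hieu, D.V., Rassias, T.M.: Self adaptive inertial subgradient extragradient algorithms for solving pseudomonotone variational inequality problems. Optim. Lett. **14**, 115–144 (2020)
8. Vuong, P.T.: On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J. Optim. Theory Appl. **176**, 399–409 (2018)
9. Boţ, R.I., Csetnek, E.R., Vuong, P.T.: The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. Eur. J. Oper. Res. **287**, 49–60 (2020)
10. Aoyama, K., Kohsaka, F.: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, Article 17 (2014)
11. Cegielski, A.: Application of quasi-nonexpansive operators to an iterative method for variational inequality. SIAM J. Optim. **25**, 2165–2181 (2015)
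12. Cegielski, A., Reich, S., Zalas, R.: Regular sequences of quasi-nonexpansive operators and their applications. SIAM J. Optim. **28**, 1508–1532 (2018)
13. Maingé, P.-E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
14. Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
15. Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer, Berlin (1985)
16. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
17. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
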